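# The Nesterov–Todd Direction as a Newton Direction along the Whole Central Path

Claude

*Autonomous unpublished manuscript*

This paper concerns primal-dual strictly feasible linear optimization problems over symmetric cones. Hauser showed that the Nesterov–Todd direction aimed at one fixed central point is the Newton direction of a $C^2$ target map. We extend his theorem to aims that move with the iterate, including the path-following aim $\sigma\mu$, where $0<\sigma\le1$ and $\mu$ is the current normalized duality gap. For each $\sigma$, one target map serves at all strictly feasible points, and it is an analytic diffeomorphism onto the cone. Along the whole central path its Smale invariant is $O(1+\sqrt\nu(1-\sigma)/\sigma)$, where $\nu$ is the barrier parameter and the implied constant is absolute. For integer $\nu$ and $\nu^{-1/2}\le\sigma<1$, this is worst-case optimal among all $C^2$ target maps with the same Newton property, up to multiplicative and additive constants.

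*AMS Subject classification:* primary 90C25, 90C51; secondary 90C22, 37C15

*Key words and phrases:* Symmetric cones, Nesterov–Todd direction, target map, weighted analytic centers, Smale invariant, holonomy.

## Contents

1. Introduction
2. A Uniform Analysis of the Nesterov–Todd Flow
3. Moving Aims in the Target Framework
4. Proof of Lemma 3.1
5. Proof of Lemma 3.2
6. Proof of Lemma 3.3

## 1 Introduction

In linear programming, every step of a standard primal-dual path-following method is a Newton step for the same map, $(x,s)\mapsto(x_is_i)_i$. Only the right-hand side changes between iterations. This map is a diffeomorphism onto the positive orthant, its inverse parametrizes the weighted analytic centers, and its nonlinearity near the central path is bounded independently of the data. Over general symmetric cones, the standard step uses the Nesterov–Todd (NT) direction [10, 11], which is not defined by linearizing a map. We investigate how much of the linear programming picture survives.

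Let $E$ be a Euclidean Jordan algebra with product $\circ$ and identity $e$, and let $K$ be the interior of its cone of squares. Write $\Lambda(a)b=a\circ b$ and $P(a)=2\Lambda(a)^2-\Lambda(a^2)$. Up to an additive constant, every self-scaled barrier on $K$ has the form
$$F(x)=-\sum_i c_i\ln\det x_i,\qquad c_i\ge1,$$
where the $x_i$ are the components of $x$ in the simple ideals of $E$, see [7]. We identify $E$ with its dual through $\langle a;b\rangle=\sum_ic_i\operatorname{tr}(a_i\circ b_i)$. Then $F'(x)=-x^{-1}$, $F''(x)=P(x)^{-1}$, and the barrier parameter is $\nu=\|e\|^2$.

Given a subspace $L\subset E$ and points $x_0,s_0\in K$, consider
$$\inf\{\langle x;s_0\rangle:x\in(x_0+L)\cap\bar K\},\qquad \inf\{\langle x_0;s\rangle:s\in(s_0+L^\perp)\cap\bar K\}.\tag{1.1}$$
Let $\mathcal F$ be the set of strictly feasible pairs $z=(x,s)$. We identify a tangent vector $(p_x,p_s)\in L\times L^\perp$ with $p=p_x+p_s\in E$. The normalized gap, the proximity measure and the local norm are given by
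$$\mu(z)=\frac{\langle x;s\rangle}{\nu},\qquad \delta(z)=\Big\|\frac{P(x^{1/2})s}{\mu(z)}-e\Big\|,\qquad \|p\|_z^2=\langle F''(x)p_x;p_x\rangle+\langle F''(s)p_s;p_s\rangle .$$
The function $\mu$ is affine on $\mathcal F$. The central point $z_\mu$ is the unique pair in $\mathcal F$ with $s=\mu x^{-1}$.

The scaling point $w=P(x^{1/2})(P(x^{1/2})s)^{-1/2}$ satisfies $F''(w)x=s$. The NT direction $d^\theta(z)$ with *aim* $\theta\ge0$ solves
$$F''(w)d_x+d_s=\theta x^{-1}-s,\qquad d_x\in L,\quad d_s\in L^\perp.\tag{1.2}$$
Following Tunçel [16] and Hauser [6], consider operator fields $X,S$ on $\mathcal F$ with
$$X^*X=F''(x)^{-1},\qquad XF''(w)=S,\qquad Xx^{-1}=e.\tag{1.3}$$
The associated *target map* is $\gamma=Xs=Sx$. Hauser [6, Theorem 3.7] proved that for each fixed $\theta>0$ there are $C^2$ fields $X,S$ such that $d^\theta$ is the Newton direction for $\gamma=\theta e$. His map depends on $\theta$, and the constants in his estimates depend on $\theta$ and on the data. An algorithm changes $\theta$ at each iteration, so that theorem supplies a different map for each step.

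We let the aim follow the iterate. A *rule* is a function
$$m(\mu)=\sigma\mu+(1-\sigma)\mu_*,\qquad \sigma\in[0,1],\quad\mu_*\ge0,\quad(\sigma,\mu_*)\ne(0,0),\tag{1.4}$$
and its NT field is $d(z)=d^{m(\mu(z))}(z)$. Hauser's case is $\sigma=0$. Path-following and potential reduction methods use $\mu_*=0$. We seek a single target map with
$$\gamma'(z)[d(z)]=m(\mu(z))e-\gamma(z)\qquad\text{for all }z\in\mathcal F.\tag{1.5}$$

To control Newton's method, one also needs to bound the nonlinearity of the map. We measure it by Smale's invariant [13] in the local norm:
$$\Gamma_j(\gamma,z)=\sup_{\|p\|_z=1}\Big\|\frac{\gamma'(z)^{-1}\gamma^{(j)}(z)[p,\dots,p]}{j!}\Big\|_z^{1/(j-1)},\qquad \Gamma=\sup_{j\ge2}\Gamma_j .$$
The governing quantity turns out to be
$$\kappa(\mu)=\sqrt\nu\,\frac{|\mu-m(\mu)|}{m(\mu)}.$$
For $\mu_*=0$ this is the constant $\sqrt\nu(1-\sigma)/\sigma$. For instance, $\sigma=\nu/(\nu+\sqrt\nu)$ gives $\kappa=1$.

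Throughout, $c$ and $C$ denote positive *absolute* constants, which may change from line to line. They do not depend on the cone, the barrier, the data, the rule or $\mu$. Theorems 3.4 and 3.5 establish the following.

- For every rule, (1.5) is solved by a target map that is an analytic diffeomorphism of $\mathcal F$ onto $K$ and satisfies $\Gamma(\gamma,z_\mu)\le C(1+\kappa(\mu))$ for all $\mu>0$. On the whole neighborhood $\delta\le1/2$, the invariant is bounded in terms of $\kappa$ alone.
- Let $\mu_*=0$ and $0<\sigma<1$. For each integer $\nu\ge3$ there is a problem on which every $C^2$ target map solving (1.5) has $\sup_\mu\Gamma_2(\gamma,z_\mu)\ge c\min(\kappa,\nu)-C$.

Thus NT path following with $\sigma=\sigma(\nu)\in(0,1)$ is always Newton's method for one target map. The nonlinearity of that map along the central path can be bounded uniformly over all problems exactly when $1-\sigma=O(\nu^{-1/2})$, the short-step regime.

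Hauser also raised the question whether one map can serve all aims simultaneously. We prove an approximate version: for the map belonging to $\sigma=1$, the Newton and NT directions of *every* aim agree up to relative error $C\delta^2$ wherever $\delta\le c$. Our maps are defined by a limit along trajectories, and we claim no new iteration bound.

Several earlier ideas enter the proofs. Correcting a reference map by an orthogonal differential equation along NT trajectories is Hauser's idea. He integrates from the zero of the field, whereas for $\mu_*=0$ and $\sigma<1$ there is no zero. We use instead a limit of the kind familiar from Poincaré linearization and its non-stationary versions [5, 8]. The main work is to make this limit uniform and to show that the resulting bound is sharp. The symmetric scaling of Section 2 goes back to Sturm–Zhang [14] and Todd–Toh–Tütüncü [15], who interpret the NT step as a Newton step after a scaling chosen at the current iterate. Steering a central path by repeated constraints, as in Section 6, is an idea used by Deza et al. [3].

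Among related results, Renegar–Shub [12] applied Smale's theory to linear programming methods. Chua [1, 2] constructed weighted centers and target maps from Cholesky factors and chains of faces, which lead to search directions different from the NT direction.

## 2 A Uniform Analysis of the Nesterov–Todd Flow

We recall some facts from [4]. Let $G$ be the identity component of the automorphism group of $K$, and let $\mathcal O$ be the stabilizer of $e$ in $G$. The group $\mathcal O$ is compact and consists of orthogonal algebra automorphisms. Its Lie algebra $\mathfrak o$ consists of the derivations of $E$, which annihilate $e$. The Lie algebra of $G$ splits into its symmetric and skew parts as $\Lambda(E)\oplus\mathfrak o$. For $a\in K$ and $h\in G$ we have $P(a),h^*\in G$ and
$$P(ha)=hP(a)h^*,\qquad (ha)^{-1}=h^{-*}a^{-1},\qquad F(ha)=F(a)+F(he).\tag{2.1}$$

Since $c_i\ge1$, we have $\|\Lambda(a)\|\le\|a\|$. We extend products, the form $\langle\cdot;\cdot\rangle$ and adjoints complex-linearly to $E_{\mathbb C}$, and use the Hermitian norm there. Then $\|\Lambda(a)\|\le2\|a\|$ for complex $a$. Open complex balls are denoted by $B(y,r)$. For $y\in E_{\mathbb C}$ put $\mu(y)=\langle e;y\rangle/\nu$ and $u(y)=y-\mu(y)e$. Cauchy's estimates are always applied on complex lines, so they involve no dimensional factor.

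A *frame* at $z$ is an element $h\in G$ with $he=w$. Then $hh^*=P(w)$, so that
$$v:=h^{-1}x=h^*s .$$
For an analytic field of frames, write
$$h^{-1}h'[p]=\Lambda(q[p])+\eta[p],\qquad\eta[p]\in\mathfrak o.$$
All other frame fields have the form $h\Omega$ with $\Omega$ taking values in $\mathcal O$. This change replaces $v$ by $\Omega^{-1}v$ and $\eta$ by
$$\Omega^{-1}\eta\,\Omega+\Omega^{-1}\Omega'.\tag{2.2}$$

**Lemma 2.1.** *Let $h$ be an analytic frame field on $\mathcal F$.*

*i) The fields $X=P(v^{1/2})h^*$ and $S=P(v^{1/2})h^{-1}$ satisfy (1.3). Their target map is $\gamma=v^2$. It lies in the $\mathcal O$-orbit of $P(x^{1/2})s$, and $\gamma:\mathcal F\to K$ is proper.*

*ii) For every $\theta\ge0$,*
$$\gamma'[d^\theta]+\eta[d^\theta]\gamma=\theta e-\gamma.\tag{2.3}$$

*iii) If $\delta(z)\le1/2$ and $\mu=\mu(z)$, then $\|z-z_\mu\|_{z_\mu}\le2\delta(z)$.*

*Proof.* i) Equations (1.3) and $\gamma=v^2$ follow from (2.1). Both $X^*$ and $P(x^{1/2})$ belong to $G$ and map $e$ to $x$, which gives the orbit statement. Moreover,
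$$\langle x;s_0\rangle+\langle x_0;s\rangle=\langle e;\gamma\rangle+\langle x_0;s_0\rangle,\qquad F(x)+F(s)=F(\gamma).$$
If $\gamma$ stays in a compact subset of $K$, the first identity bounds $z$ and the second keeps it away from the boundary.

ii) Differentiating $x=hv$ and $s=h^{-*}v$ gives
$$h^{-1}p_x=v'[p]+\eta[p]v+q[p]\circ v,\qquad h^*p_s=v'[p]+\eta[p]v-q[p]\circ v.\tag{2.4}$$
Applying $h^*$ to (1.2) gives $h^{-1}d_x+h^*d_s=\theta v^{-1}-v$. Hence $2(v'[d^\theta]+\eta[d^\theta]v)=\theta v^{-1}-v$. Multiply by $v$ and use that $\eta[d^\theta]$ is a derivation.

iii) With $\mu$ held fixed, $\phi=\langle x;s\rangle/\mu+F(x)+F(s)$ is self-concordant on $\mathcal F$ with minimizer $z_\mu$. For $r=\|z-z_\mu\|_{z_\mu}$, the lower bound [9, Theorem 4.1.7] gives
$$r-\ln(1+r)\le\phi(z)-\phi(z_\mu)=F(\gamma/\mu)\le\delta^2.$$
The last step uses $\langle e;\gamma/\mu-e\rangle=0$ and $t-\ln(1+t)\le t^2$ for $|t|\le1/2$. It follows that $r\le1$, and then that $r^2/4\le\delta^2$. $\square$

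We now choose a reference frame field. Starting from $P(w^{1/2})$ and solving a linear differential equation for $\Omega$ in (2.2), we obtain frames $h_\mu$ at $z_\mu$, analytic in $\mu>0$, with $h_\mu^{-1}\partial_\mu h_\mu\in\Lambda(E)$. Define
$$\tilde h(z)=h_{\mu(z)}\,P\big((h_{\mu(z)}^{-1}w)^{1/2}\big).\tag{2.5}$$
This is an analytic frame field, and we denote its associated objects by $\tilde\gamma$ and $\tilde\eta$. Since $P'(e)=2\Lambda$, the form $\tilde\eta$ vanishes at central points, in all directions.

For $g\in G$ and $a>0$, the substitution
$$(x,s)\mapsto(g^{-1}x,\;a^{-1}g^*s)\tag{2.6}$$
produces another problem of the form (1.1). It takes frames $h$ to frames $a^{1/2}g^{-1}h$ and divides $\mu$ and $\gamma$ by $a$. If we divide $\mu_*$ by $a$ as well, it preserves the NT field, $\eta$, $\delta$, $\kappa$ and the local norms. To *normalize at* $\bar\mu$ means to take $g=\bar\mu^{1/2}h_{\bar\mu}$ and $a=\bar\mu$. This operation respects (2.5). Afterwards $z_{\bar\mu}$ has become $z_1=(e,e)$, with $h_1=I$ and $\|p\|_{z_1}=\|p\|$.

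**Lemma 2.2.** *In a normalized problem, $\tilde\gamma(z_1+p)$ extends holomorphically to $\|p\|<c$, with*
$$\|\tilde\gamma(z_1+p)-e-p\|\le C\|p\|^2.\tag{2.7}$$
*There is an absolute $\epsilon>0$ such that, in every problem, $\tilde\gamma$ has a holomorphic inverse $\zeta$ on $\mathcal T=\bigcup_{\mu>0}B(\mu e,\epsilon\mu)$, with $\zeta(\tilde\gamma(z))=z$ whenever $\delta(z)<\epsilon$. The pullback $\omega$ of $\tilde\eta$ by $\zeta$ is holomorphic, and*
$$\|\omega_y[b]\|\le C\mu^{-2}\|u(y)\|\,\|b\|\qquad\text{for }y\in B(\mu e,\epsilon\mu).\tag{2.8}$$

*Proof.* Assume the problem is normalized. Call a function of $p$ *tame* if it is holomorphic for $\|p\|<c$ and satisfies
$$\|a(p)-e\|\le C\|p\|\qquad\text{or}\qquad\|A(p)-I\|+\|A(p)e-e\|\le C\|p\|,$$
according as it is vector or operator valued. The term $\|Ae-e\|$ needs separate control because $\|e\|=\sqrt\nu$. The bound $\|\Lambda(b)\|\le2\|b\|$, together with the binomial and Neumann series, shows that tameness is preserved by forming $a^2$, $a^{\pm1/2}$, $P(a)$, $Aa$, $A_1A_2$ and $A^{-1}$. In particular $x$, $s$ and $w$ are tame.

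Along the central path, $v=\sqrt\mu\,e$ and $\tilde\eta=0$. So (2.4) shows that $h_\mu$ solves
$$\partial_\mu h=h\Lambda(q),\qquad q=\frac{(2\Pi_h-I)e}{2\mu},\qquad h_1=I,$$
where $\Pi_h$ projects onto $h^{-1}L$ along $h^*L^\perp$. Explicitly, $\Pi_h=M\Pi M^{-1}$, where $\Pi$ is the orthogonal projection onto $L$ and $M=h^{-1}\Pi+h^*(I-\Pi)$.

For complex $h$ and $\mu$ with $\|h-I\|\le1/10$ and $|\mu-1|\le1/2$, the right-hand side is therefore holomorphic, and $\|h\Lambda(q)\|+\|hq\|\le C\sqrt\nu$. By Picard iteration, $h_\mu$ extends to $|\mu-1|<c/\sqrt\nu$ with
$$\|h_\mu-I\|+\|h_\mu e-e\|\le C\sqrt\nu\,|\mu-1|.$$
Since $\sqrt\nu\,|\mu(z_1+p)-1|\le\|p\|$, the function $h_{\mu(z_1+p)}$ is tame. Hence so are $\tilde h$ and $\tilde\gamma$.

By (2.4), $\tilde\gamma'(z_1)=I$, and Cauchy's estimates give (2.7). They also give $\|\tilde\gamma'-I\|\le1/2$ and $\|\tilde\eta\|\le C$ on a ball of absolute radius. The contraction principle now yields $\zeta$ on a ball of absolute radius about $e$, with $\|\zeta'\|\le2$. It maps real points into $\mathcal F$, and it inverts $\tilde\gamma$ as claimed by Lemma 2.1 iii).

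The form $\omega$ is bounded and vanishes at real multiples of $e$, hence also at complex ones. On a smaller ball it is Lipschitz, so comparing $y$ with $\mu(y)e$ gives (2.8) for $\mu=1$. Rescaling gives the general case. Finally, if two of the balls forming $\mathcal T$ meet, their intersection is convex and contains a point $\mu e$ with $\mu>0$. Both local inverses send this point to $z_\mu$, so they agree near it and thus on the whole intersection. $\square$

Fix a rule. The equation $\dot y=m(\mu(y))e-y$ has the affine flow
$$\psi_t(\mu e+u)=\mu_te+\mathrm e^{-t}u,\qquad \mu_t=\mu_*+\mathrm e^{-(1-\sigma)t}(\mu-\mu_*),\qquad u\perp e.$$
For $\mu>0$ and $t\ge0$, set $\rho(t)=\mathrm e^{-t}\mu/\mu_t$ and $\kappa=\kappa(\mu)$. Then
$$\frac{\dot\rho}{\rho}=-\frac{m(\mu_t)}{\mu_t},\qquad\kappa(\mu_t)\le\kappa,\qquad\frac{\mu_t}{m(\mu_t)}\le1+\kappa.\tag{2.9}$$
The first relation is a direct calculation. For the second, note that $\mu/m(\mu)$ is constant if $\mu_*=0$, and otherwise is monotone with value $1$ at $\mu_*$. The third follows from the second, since $\nu\ge1$. In particular, $\rho$ decreases from $1$ to $0$.

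Let $\varphi_t$ be the flow of $d$, and define $k(t,z)\in\mathcal O$ by
$$\dot k=-\tilde\eta[d](\varphi_tz)\,k,\qquad k(0,z)=I.\tag{2.10}$$

**Lemma 2.3.** *For every $z\in\mathcal F$, the point $\varphi_tz$ exists for all $t\ge0$, and*
$$\tilde\gamma(\varphi_tz)=k(t,z)\,\psi_t(\tilde\gamma(z)),\qquad\delta(\varphi_tz)=\rho(t)\delta(z).\tag{2.11}$$

*Proof.* By (2.3), the function $k^{-1}\tilde\gamma(\varphi_tz)$ solves $\dot y=m(\mu(y))e-y$. This proves (2.11) as long as the trajectory exists. For $y\in K$ and $t\ge0$ we have $\psi_t(y)=\mathrm e^{-t}y+(\mu_t-\mathrm e^{-t}\mu)e\in K$. Compactness of $\mathcal O$ and properness of $\tilde\gamma$ therefore exclude escape in finite time. $\square$

## 3 Moving Aims in the Target Framework

By (2.3), the Newton equation (1.5) holds if $\eta[d]=0$. By (2.2), the frame field $\tilde h\Omega$ has this property if
$$\Omega'[d]=-\tilde\eta[d]\,\Omega.\tag{3.1}$$
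We select the solution that tends to $I$ along every forward trajectory. The following lemma makes this possible.

**Lemma 3.1.** *There is an absolute $c_0>0$ with the following property. Let $\mu>0$, $\kappa=\kappa(\mu)$ and $0<r\le c_0/(1+\kappa)$. The functions $y\mapsto k(t,\zeta(y))$ extend holomorphically to $B(\mu e,r\mu)$ and converge uniformly there as $t\to\infty$. Their limit satisfies*
$$\|k_\infty-I\|\le Cr(\kappa+r).$$

The proof is in Section 4. The next lemma carries estimates from a thin neighborhood of the central path to a standard one.

**Lemma 3.2.** *Let $\delta(z)\le1/2$, $\kappa=\kappa(\mu(z))$, $t\ge0$ and $\ell=(1+\kappa)(1-\ln\rho(t))$. Then $\varphi_t(z+p)$ extends holomorphically to $\|p\|_z<\mathrm e^{-C\ell}$, and there*
$$\mathrm e^{-C\ell}\|p\|_z\le\|\varphi_t(z+p)-\varphi_t(z)\|_{\varphi_tz}\le\mathrm e^{C\ell}\|p\|_z.$$

The proof is in Section 5.

By Lemmas 2.2 and 3.1, the limit $k_\infty(z)=\lim_{t\to\infty}k(t,z)$ exists and is analytic on the open set where $\delta<c_0/(1+\kappa)$. Every trajectory enters this set, by (2.9) and (2.11). The identity $k(t+t',z)=k(t',\varphi_tz)k(t,z)$ then shows that $k_\infty:\mathcal F\to\mathcal O$ exists and is analytic everywhere, with
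$$k_\infty(z)=k_\infty(\varphi_tz)\,k(t,z).$$
Differentiating at $t=0$ shows that $\Omega=k_\infty^{-1}$ solves (3.1). From now on,
$$h=\tilde hk_\infty^{-1},\qquad\gamma=k_\infty\tilde\gamma,\qquad\eta=k_\infty\tilde\eta\,k_\infty^{-1}-k_\infty'k_\infty^{-1}.\tag{3.2}$$
We call $\gamma$ the *canonical target map* of the rule. It satisfies (1.5), that is, $\gamma\circ\varphi_t=\psi_t\circ\gamma$.

**Lemma 3.3.** *Let $\mu_*=0$ and $0<\sigma<1$, and let $\nu\ge3$ be an integer. There is a problem (1.1) over $\mathbb R^{\nu-2}_{++}\times S^{2\times2}(\mathbb R)_{++}$, with the standard logarithmic barrier, whose canonical target map satisfies*
$$\sup_{\mu>0}\Gamma_2(\gamma,z_\mu)\ge c\min(\kappa,\nu)-C.$$

The proof is in Section 6. This lemma is used only for Theorem 3.5.

**Theorem 3.4 (NT and Moving Targets).** *For every problem (1.1), every self-scaled barrier and every rule (1.4), there are analytic operator fields satisfying (1.3) whose target map is the canonical map $\gamma$. With $\kappa=\kappa(\mu(z))$ and $\delta=\delta(z)$, the following hold.*

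*i) The map $\gamma$ is an analytic diffeomorphism of $\mathcal F$ onto $K$. It satisfies $\gamma(z_\mu)=\mu e$ and the Newton equation (1.5).*

*ii) If $\delta\le c/(1+\kappa)$, then $\Gamma(\gamma,z)\le C(1+\kappa)$.*

*iii) If $\delta\le1/2$, then $\Gamma(\gamma,z)\le(2+\kappa)^{C(1+\kappa)}$.*

*iv) If $\delta\le c/(1+\kappa)$, then for every $\theta\ge0$ the Newton direction $n^\theta=\gamma'(z)^{-1}(\theta e-\gamma(z))$ satisfies*
$$\|n^\theta-d^\theta\|_z\le C\delta(\kappa+\delta)\,\|d^\theta\|_z.$$

*Proof.* The operator fields are those of Lemma 2.1 for the frame (3.2). We begin with ii).

ii) Normalize at $\mu(z)$. Since $k_\infty e=e$, we have $\gamma-\tilde\gamma=(k_\infty-I)(\tilde\gamma-e)$. Thus (2.7) and Lemma 3.1 give
$$\|\gamma(z_1+p)-e-p\|\le C(1+\kappa)\|p\|^2\tag{3.3}$$
for complex $p$ with $\|p\|<c/(1+\kappa)$. After decreasing $c$, we have $\|\gamma'-I\|\le1/2$ on this ball. By Lemma 2.1 iii), a small enough constant in the hypothesis places $z$ in the concentric ball of half the radius. There $\|\cdot\|_z$ and $\|\cdot\|$ agree within a factor $2$. Hence
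$$\|\gamma'(z)^{-1}(\gamma(z+p)-\gamma(z))\|_z\le C\|p\|_z\qquad\text{for complex }\|p\|_z<\frac{c}{1+\kappa}.\tag{3.4}$$
Cauchy's estimates give ii).

i) We have just seen that $\gamma'$ is invertible where $\delta\le c/(1+\kappa)$. Every trajectory enters this set and $\gamma\circ\varphi_t=\psi_t\circ\gamma$, so $\gamma'$ is invertible everywhere. Being proper, $\gamma$ is a covering map onto $K$. Since $K$ is convex and $\mathcal F$ is connected, it is a diffeomorphism. The remaining claims hold by construction.

iii) Choose $t$ with $\rho(t)=c/(1+\kappa)$, so that (3.4) holds at $\hat z=\varphi_tz$. Since $\psi_t$ is affine,
$$\gamma'(z)^{-1}\big(\gamma(z+p)-\gamma(z)\big)=\varphi_t'(z)^{-1}\gamma'(\hat z)^{-1}\big(\gamma(\varphi_t(z+p))-\gamma(\hat z)\big).$$
By Lemma 3.2 and (3.4), the right-hand side is holomorphic for $\|p\|_z<\mathrm e^{-C\ell}$ and has local norm at most $\mathrm e^{C\ell}\|p\|_z$. Here $\ell\le C(1+\kappa)\ln(2+\kappa)$. Cauchy's estimates give iii).

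iv) Normalize at $\mu(z)$ again. By (2.3),
$$n^\theta-d^\theta=\gamma'(z)^{-1}\eta[d^\theta](\gamma-e),\qquad\|\gamma-e\|=\delta.$$
We may assume $\delta>0$. From (2.8) we get $\|\tilde\eta\|\le C\delta$. Lemma 3.1 with $r=2\delta$ and Cauchy's estimate give $\|k_\infty'\|\le C(\kappa+\delta)$. By (3.2), $\|\eta\|\le C(\kappa+\delta)$, which proves iv). $\square$

We record one consequence of (3.3):
$$\mu^{-1}\gamma'(z_\mu)\ \text{ is an isometry from }\|\cdot\|_{z_\mu}\text{ to }\|\cdot\|.\tag{3.5}$$

Call a map $\Phi$ *admissible* if it is a $C^2$ solution of (1.5) on a neighborhood of the central path, with $\Phi(z_\mu)=\mu e$ and $\Phi'(z_\mu)$ invertible for all $\mu$. Every $C^2$ target map solving (1.5) is admissible. Indeed, by (1.3) it is $\tilde\gamma$ multiplied by a field of orthogonal operators fixing $e$, so $\|\Phi-\mu e\|=\|\tilde\gamma-\mu e\|$ for every $\mu$.

**Theorem 3.5 (Uniqueness and Optimality).** *Let $\sigma<1$ and let $\Phi$ be admissible.*

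*i) Suppose that $\Phi$ is defined on all of $\mathcal F$. If $\mu_*=0$, suppose also that for some $M,r>0$ we have $\|\Phi''(z)[p,p]\|\le M\mu(z)\|p\|_z^2$ whenever $\delta(z)<r$. Then $\Phi=A\gamma$ for a constant linear operator $A$.*

*ii) If $\mu_*=0$, then $\sup_\mu\Gamma_2(\Phi,z_\mu)$ either equals $\sup_\mu\Gamma_2(\gamma,z_\mu)$ or is infinite. In particular, on the problems of Lemma 3.3,*
$$\sup_{\mu>0}\Gamma_2(\Phi,z_\mu)\ge c\min(\kappa,\nu)-C.$$

Since $\kappa\le\nu$ when $\sigma\ge\nu^{-1/2}$, the bound of Theorem 3.4 ii) is sharp in that range, up to multiplicative and additive constants.

*Proof.* Let $\Psi=\Phi\circ\gamma^{-1}$. For fixed $t\ge0$, $\mu>0$ and small $u\perp e$, equation (1.5) gives
$$\Psi(\mu_te+\mathrm e^{-t}u)-\mu_te=\mathrm e^{-t}\big(\Psi(\mu e+u)-\mu e\big).\tag{3.6}$$
Differentiating in $u$, and using $\Psi'(\mu e)e=e$, we find $\Psi'(\mu_te)=\Psi'(\mu e)$. Since $\sigma<1$, it follows that $A=\Psi'(\mu e)$ is independent of $\mu$. When $\mu_*>0$ this uses continuity at $\mu_*$.

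i) The difference $\Delta=\Phi-A\gamma$ vanishes together with its derivative on the central path, and $\Delta(\varphi_tz)=\mathrm e^{-t}\Delta(z)$. Fix $z$. By Lemmas 2.1 and 2.3, the local distance from $z_{\mu_t}$ to $\varphi_tz$ is $O(\rho(t))$. Taylor's theorem therefore gives $\|\Delta(\varphi_tz)\|=O(\mu_t\rho(t)^2)$. For $\mu_*=0$ this uses the hypothesis and (3.3). For $\mu_*>0$ it holds because $\varphi_tz\to z_{\mu_*}$. Thus $\|\Delta(z)\|=O(\mathrm e^t\mu_t\rho(t)^2)=O(\rho(t))$, and $\Delta(z)=0$.

ii) Put $Q(\mu)=\mu A^{-1}\Psi''(\mu e)$. Since $\Psi'$ is constant on the ray, $Q(\mu)[e,\cdot]=0$. Differentiating (3.6) twice gives $Q(\mu_t)=\mathrm e^{\sigma t}Q(\mu)$. Hence $Q$ is identically zero or unbounded. By the chain rule and (3.5), the bilinear maps $\Phi'^{-1}\Phi''$ and $\gamma'^{-1}\gamma''$ at $z_\mu$ differ by a term of norm $\|Q(\mu)\|$. The second map is bounded in $\mu$ by Theorem 3.4. This proves the alternative, and Lemma 3.3 gives the last claim. $\square$

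## 4 Proof of Lemma 3.1

*Proof.* By (2.3), the NT field in the coordinate $y=\tilde\gamma(z)$ is the solution $b=b(y)$ of
$$b+\omega_y[b]\,u(y)=m(\mu(y))e-y.$$
Decrease $\epsilon$ if necessary. By (2.8), the operator on the left is then within $1/2$ of the identity on $\mathcal T$. So $b$ is holomorphic there, and $\|b(y)\|\le2\|m(\mu(y))e-y\|$.

Starting from a complex point $y_0\in B(\mu e,r\mu)$, solve
$$\dot y=b(y),\qquad\dot k=-\omega_y[b(y)]\,k,\qquad k(0)=I.$$
The values of $\omega$ are skew and annihilate $e$, by analytic continuation. As in Lemma 2.3, it follows that $y(t)=k(t)\psi_t(y_0)$.

Let $\mu_t$ and $\rho$ belong to the real initial value $\mu$. As long as the solution exists and $\|k\|\le2$, we have
$$\|u(y(t))\|\le2r\rho(t)\mu_t,\qquad\sqrt\nu\,|\mu(y(t))-\mu_t|\le\mathrm e^{-(1-\sigma)t}r\mu\le r\mu_t.$$
Hence $\|y(t)-\mu_te\|\le3r\mu_t$. If $c_0\le\epsilon/6$, this keeps $y(t)$ in a compact subset of $\mathcal T$ on bounded time intervals.

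The linear part of $y\mapsto m(\mu(y))e-y$ has norm at most $1$. Using (2.9), we obtain
$$\|b(y(t))\|\le2\sqrt\nu\,|m(\mu_t)-\mu_t|+6r\mu_t\le C(\kappa+r)\,m(\mu_t).$$
Now (2.8) and (2.9) give
$$\|\omega_{y(t)}[b(y(t))]\|\le Cr(\kappa+r)\,\rho(t)\frac{m(\mu_t)}{\mu_t}=-Cr(\kappa+r)\,\dot\rho(t).\tag{4.1}$$
The right-hand side has integral $Cr(\kappa+r)\le Cc_0$ over $[0,\infty)$. For small $c_0$, Gronwall's inequality yields $\|k\|\le3/2$. So the restriction $\|k\|\le2$ never becomes active, and the solution exists for all $t\ge0$. It depends holomorphically on $y_0$. Finally, (4.1) gives
$$\|k(t')-k(t)\|\le Cr(\kappa+r)\rho(t)\qquad(t'\ge t).$$
This proves uniform convergence, and $t=0$ gives the stated bound. $\square$

## 5 Proof of Lemma 3.2

*Proof.* We first show that, at any point $z$ with $\delta(z)\le1/2$ and $\mu=\mu(z)$, the NT field extends holomorphically with
$$\|d(z+p)\|_z\le C(1+\kappa(\mu))\frac{m(\mu)}{\mu}\qquad\text{for }\|p\|_z<c.\tag{5.1}$$
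Apply (2.6) with $g=P(x^{1/2})$ and $a=\mu$. Then $z=(e,y)$, $\mu=1$ and $\|y-e\|\le1/2$. The norms $\|\cdot\|_z$ and $\|\cdot\|$ agree within a factor $2$.

At the complex point $(x,s)=z+p$ we have $\|P(x^{1/2})s-y\|\le C\|p\|$. Hence $\|\Lambda(P(x^{1/2})s-e)\|\le3/4$ for $\|p\|<c$. The binomial series shows that $w$ is holomorphic there, with $\|w-e\|\le C$. So $P(w)$ is bounded, and it is Lipschitz on a smaller ball.

Write (1.2) as
$$d_x+P(w)d_s=P(w)(\theta x^{-1}-s),\qquad\theta=m(\mu(z+p)).$$
At $p=0$ the operator $P(w)=P(y^{-1/2})$ has spectrum in $[2/3,2]$. Taking the inner product with $d_s$ shows that the operator on the left has an inverse of norm at most $C$. This persists for $\|p\|<c$. Moreover, $|\theta-m(1)|\le C\|p\|/\sqrt\nu$ and
$$\theta x^{-1}-s=(\theta-1)e+\theta(x^{-1}-e)-(s-e).$$
The norm of this vector is at most $\sqrt\nu\,|m(1)-1|+C(1+m(1))\le C(1+\kappa)m(1)$. This proves (5.1).

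By Lemma 2.3, (5.1) applies at every point of the forward trajectory of $z$. The extensions agree on overlapping balls, by the identity theorem. Let $p(t)$ be the difference between a nearby complex trajectory and $\varphi_tz$, and put $M(t)=(1+\kappa)m(\mu_t)/\mu_t$.

While $\|p(t)\|_{\varphi_tz}<c/2$, Cauchy's estimate gives $\|\dot p\|_{\varphi_tz}\le CM\|p\|_{\varphi_tz}$. By self-concordance, the local norm of a fixed vector changes at a logarithmic rate of at most $\|d(\varphi_tz)\|_{\varphi_tz}\le CM$. Therefore
$$\Big|\frac{d}{dt}\ln\|p(t)\|_{\varphi_tz}\Big|\le CM(t),\qquad\int_0^tM=-(1+\kappa)\ln\rho(t)\le\ell.$$
If $\|p(0)\|_z<\mathrm e^{-C\ell}$ with $C$ large enough, the complex trajectory thus stays in the permitted balls up to time $t$. Integration gives both inequalities. $\square$

## 6 Proof of Lemma 3.3

*Proof.* We construct a central path along which a $2\times2$ block winds many times around the axis of its cone. Each turn contributes a fixed amount to an integral of the curvature of $\eta$, and this forces $\gamma''$ to be large.

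*The problem.* Put $T=(1-\sigma)/\sigma$, so that $\kappa=T\sqrt\nu$. Let $D$ be a large absolute constant, to be fixed near the end. Until then, $c$, $C$ and the $O$-terms are independent of $D$. Set
$$N=\big\lfloor\sqrt{\nu/(2D)}\big\rfloor,\qquad J=\lfloor N\min(T,N)\rfloor,\qquad W=\nu-J-4.$$
The lemma is trivial when $\min(\kappa,\nu)$ is below any given absolute constant. We may therefore assume that $N\ge1$ and that $J$ is large compared with $D$. Then
$$DN^2\le W\le\nu\le8DN^2,\qquad\frac{\min(\kappa,\nu)}{8D}-1\le J\le N^2,\qquad\tau_1:=\frac JN\le T.\tag{6.1}$$

The primal variables are $r\in\mathbb R$ and $\lambda=(\lambda_0,\dots,\lambda_J)$ with $\sum_j\lambda_j=1$. Define
$$\xi_j=\mathrm e^{-j/(2N)},\qquad\xi=\sum_j\lambda_j\xi_j,\qquad a=\sum_j\mathrm i^j\lambda_j\in\mathbb C,\qquad Y=\begin{pmatrix}r+\operatorname{Re}a&\operatorname{Im}a\\ \operatorname{Im}a&r-\operatorname{Re}a\end{pmatrix}.$$
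We minimize $\frac W2\sum_j\lambda_j\xi_j^2$ subject to
$$x=(\lambda,\ \underbrace{\xi,\dots,\xi}_{W},\ 2-r,\ Y)\in\bar K.$$
The barrier parameter is $(J+1)+W+1+2=\nu$. The feasible set is bounded and contains strictly feasible points. Hence $L^\perp\cap K\ne\emptyset$, and the problem has the form (1.1).

Let $f\in E$ be the unit vector of the coordinate $2-r$, and consider the weighted centers
$$z(\tau,\alpha)=\gamma^{-1}\big(\mathrm e^{-\tau}(e+\alpha f)\big),\qquad|\alpha|<1/2.$$
The group $\mathcal O$ rotates the traceless part of the matrix block and fixes everything else. By Lemma 2.1, we thus have $P(x^{1/2})s=\mathrm e^{-\tau}(e+\alpha f)$ at these points. Equivalently, $x$ minimizes $\mathrm e^\tau\langle x;s_0\rangle+F(x)-\alpha\ln(2-r)$. In particular, $r$ minimizes
$$-\ln(r^2-|a|^2)-(1+\alpha)\ln(2-r).\tag{6.2}$$
So $r$ is a fixed smooth function of $(|a|^2,\alpha)$ for $|a|\le1$, with $\partial r/\partial\alpha<0$.

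*The central path.* Let $\alpha=0$ and $0\le\tau\le\tau_1$. Put $\chi_j=\mathrm e^{(N\tau-j)/(2N)}$ and $\chi=\sum_j\lambda_j\chi_j$. Then $\lambda$ minimizes $U+g-\sum_j\ln\lambda_j$ over the simplex, where
$$U=W\Big(\tfrac12\sum_j\lambda_j\chi_j^2-\ln\chi-\tfrac12\Big)\ge\frac W2\sum_j\lambda_j(\chi_j-1)^2$$
and $g$ is the minimum value of (6.2). The partial derivatives $g_j=\partial g/\partial\lambda_j$ are bounded by $C$.

Let $\lambda^{(j)}$ be a vertex of the simplex with $|j-N\tau|\le1/2$. Then $U(\lambda^{(j)})\le CW/N^2\le CD$. Stationarity gives $U'(\lambda)[\lambda^{(j)}-\lambda]\ge-(J+1)-C$. By convexity, $U(\lambda)\le CD+J+C\le CJ$, so
$$\sum_j\lambda_j(\chi_j-1)^2\le\frac{CJ}{DN^2}\le\frac CD.$$
For large $D$ this implies $1/\chi\ge2/3$, and also
$$|j-N\tau|\le C\sqrt J\qquad\text{whenever }\lambda_j>1/4.\tag{6.3}$$

The stationarity conditions can be written as
$$\frac1{\lambda_j}=\frac W2\Big(\chi_j-\frac1\chi\Big)^2+g_j+\text{const}.$$
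Choose $l$ with $\chi_{l+1}\le1/\chi\le\chi_l$, taking $l=0$ if $1/\chi>\chi_0$ and $l=J-1$ if $1/\chi<\chi_J$. In every case $\chi_l\ge2/3$. For $j\notin\{l,l+1\}$, let $l'$ be the nearer of these two indices. Then $\chi_{l'}$ lies between $\chi_j$ and $1/\chi$. Subtracting the conditions for $j$ and $l'$ gives, for large $D$,
$$\frac1{\lambda_j}\ge\frac W2(\chi_j-\chi_{l'})^2-C\ge cD\min(|j-l'|,N)^2.$$
Since $J\le N^2$, summation yields
$$\sum_{j\notin\{l,l+1\}}\lambda_j\le\frac CD.\tag{6.4}$$
Thus $a=\varrho\,\mathrm e^{\mathrm i\vartheta}$ stays close to the boundary of the square with vertices $\pm1,\pm\mathrm i$:
$$\varrho=\varrho_0(\vartheta)+O(1/D),\qquad\varrho_0(\vartheta)=(|\cos\vartheta|+|\sin\vartheta|)^{-1},\qquad\varrho\ge\tfrac12.\tag{6.5}$$

By (6.4), some index $j$ has $\lambda_j>1/4$, and every such index lies in $\{l,l+1\}$ and satisfies $\operatorname{Re}(\mathrm i^{-j}a)>0$. Choose the argument $\vartheta$ within $\pi/2$ of $j\pi/2$. If two indices qualify, they give the same value. The condition $\lambda_j>1/4$ is open, so this choice is continuous in $\tau$. By (6.3),
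$$\vartheta(\tau)=\tfrac\pi2N\tau+O(\sqrt J).\tag{6.6}$$

By (3.5), the derivatives $z_\tau$ and $z_\alpha$ have local norms $\sqrt\nu$ and $1$. Hence $|\partial_\tau\lambda_j|\le\sqrt\nu\,\lambda_j$ and $|\partial_\alpha\lambda_j|\le\lambda_j$. Differentiate $a=\mathrm i^l+\sum_j\lambda_j(\mathrm i^j-\mathrm i^l)$ and use (6.4). We find that $a_\tau/\sqrt\nu$ and $a_\alpha$ are bounded real multiples of $\mathrm i^{l+1}-\mathrm i^l$, up to errors $O(1/D)$. Regarding them as vectors in $\mathbb R^2$, we obtain
$$|\vartheta_\tau|\le C\sqrt\nu,\qquad|\det(a_\tau,a_\alpha)|\le C\sqrt\nu/D.\tag{6.7}$$

*The curvature.* Here $\mathfrak o$ is spanned by the unit-speed infinitesimal rotation $R$ of the traceless matrices. On the surface $z(\tau,\alpha)$, write
$$\eta=(\eta_1\,d\tau+\eta_2\,d\alpha)R,\qquad\mathcal C=\partial_\tau\eta_2-\partial_\alpha\eta_1.$$
As $\mathcal O$ is abelian, a change of frame adds a closed form to $\eta$, by (2.2). So we may compute $\mathcal C$ in any frame.

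On this surface the matrix block of $w$ is a positive multiple of $Y$. One frame therefore acts on that block by congruence with a positive multiple of
$$M=\begin{pmatrix}\cos\frac\vartheta2&-\sin\frac\vartheta2\\ \sin\frac\vartheta2&\cos\frac\vartheta2\end{pmatrix}\begin{pmatrix}\mathrm e^{\beta/2}&0\\0&\mathrm e^{-\beta/2}\end{pmatrix},\qquad\beta>0,\quad\cosh\beta=H(\varrho,\alpha):=\frac r{\sqrt{r^2-\varrho^2}}.$$
The skew part of $M^{-1}dM$ is $\frac12H\,d\vartheta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, which acts on symmetric matrices as $H\,d\vartheta\,R$. Consequently $\mathcal C\,d\tau\wedge d\alpha=dH\wedge d\vartheta$, that is,
$$\mathcal C=-H_\alpha\vartheta_\tau+\varrho^{-1}H_\varrho\det(a_\tau,a_\alpha).$$
Here $H$ is a fixed smooth function for $1/2\le\varrho\le1$, and $H_\alpha>0$ because $\partial r/\partial\alpha<0$.

Let $\Theta(\vartheta)=\int_0^\vartheta H_\alpha(\varrho_0(t),0)\,dt$. The integrand is a fixed positive periodic function. By (6.5)–(6.7), at $\alpha=0$ we have
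$$-\mathcal C=\frac d{d\tau}\Theta(\vartheta(\tau))+O(\sqrt\nu/D),\qquad\Theta(\vartheta(\tau))=c_1N\tau+O(\sqrt J),$$
with an absolute $c_1>0$. Multiply the first relation by $\mathrm e^{-\tau/T}$ and integrate, treating the $O(\sqrt J)$ remainder by parts. In view of (6.1),
$$-\int_0^{\tau_1}\mathrm e^{-\tau/T}\mathcal C\,d\tau\ge\frac{c_1J}3-C\sqrt J-\frac{CJ}{\sqrt D}\ge\frac{c_1J}6.\tag{6.8}$$
For the last inequality we fix $D$ sufficiently large, and then assume $J$ sufficiently large.

*The second derivative.* Since $\gamma\circ\varphi_t=\psi_t\circ\gamma$, the NT field is tangent to the surface, with
$$\dot\tau=1-\sigma(1+\alpha/\nu),\qquad\dot\alpha=-\sigma\alpha(1+\alpha/\nu).$$
In the canonical frame, $\eta[d]=0$, so $\eta_1\dot\tau+\eta_2\dot\alpha=0$. Differentiating in $\alpha$ at $\alpha=0$ gives $\partial_\alpha\eta_1=\eta_2/T$. Hence, on the central path,
$$\mathrm e^{-\tau/T}\mathcal C=\partial_\tau\big(\mathrm e^{-\tau/T}\eta_2\big).$$
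By (6.8), we have $|\eta_2|\ge c_1J/12$ at $\tau=0$ or at $\tau=\tau_1$.

Normalize at that central point. There $k_\infty=I$, $k_\infty'=-\eta$, $\tilde\gamma'=\gamma'=I$ and $z_\alpha=f$. Let $p$ be a traceless unit vector in the matrix block. Differentiating $\gamma-e=k_\infty(\tilde\gamma-e)$ twice gives
$$\gamma''[f,p]=\tilde\gamma''[f,p]-\eta[f]p-\eta[p]f.$$
The first term is bounded by $C$, by (2.7). The second has norm $|\eta_2|$. The third vanishes because $Rf=0$. By polarization,
$$2\,\Gamma_2(\gamma,z_1)\ge\|\gamma''[f,p]\|\ge\frac{c_1J}{12}-C.$$
Together with (6.1), this proves the lemma. $\square$
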